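# The out-of-sample prediction error can be easier to estimate than its mean in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two targets of risk estimation for penalized regression when the sample size $n$ and the number of features $p$ grow proportionally: the out-of-sample error of the fitted model, and its mean over training sets. The mean is usually regarded as the more accessible one. Rahnama Rad, Zhou and Maleki showed that leave-one-out cross validation (LO) estimates the first target at rate $n^{-1/2}$, requiring of the features only a covariance bound. We show that in this generality the minimax rate for the mean is $n^{-1/4}$, and that LO attains it. The gap occurs for support vector machines and least absolute deviations with bounded features. It closes for smooth problems with bounded features, and it reopens for ridge logistic regression when the feature norm has only four moments. Smoothness also decides whether the worst-case bias of $K$-fold cross validation is of order $K^{-1/2}$ or at most $K^{-1}$.

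## 1 Introduction

An estimate of prediction error can be read in two ways. It may describe the model that was actually fitted, or it may describe the method, averaged over the data sets one might have drawn. The two readings agree only as far as the error of the fitted model is concentrated.

Let $D=\{(y_i,x_i)\}_{i=1}^n$ be i.i.d. from a distribution $P$ on $\mathbb R\times\mathbb R^p$, and let
$$
\hat\beta=\arg\min_{\beta}F_D(\beta),\qquad F_D(\beta)=\sum_{i=1}^n\ell(y_i\mid x_i^\top\beta)+\lambda r(\beta).
$$
Write $\mathcal R(\beta)=\mathbb E\,\phi(y_o,x_o^\top\beta)$ for a new draw $(y_o,x_o)\sim P$. The two targets and the leave-one-out estimate are
$$
\mathrm{Err}_{\rm out}=\mathcal R(\hat\beta),\qquad \overline{\mathrm{Err}}=\mathbb E\,\mathrm{Err}_{\rm out},\qquad \mathrm{LO}=\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\hat\beta_{/i}),
$$
where $\hat\beta_{/i}$ is fitted without observation $i$.

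Rahnama Rad, Zhou and Maleki (2020), henceforth RZM, proved that $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C/n$ when $n/p$ is fixed. Their Theorem 1 is unusually general. It needs only a covariance bound on the features, and its constant does not involve the smoothness of the loss. It concerns the random target $\mathrm{Err}_{\rm out}$, which raises a question:

*In this generality, can $\overline{\mathrm{Err}}$ also be estimated at rate $n^{-1/2}$, by LO or by any other method?*

The answer is no. The table gives the worst-case root mean squared error of the best estimator of each target, always under the covariance bound. LO achieves every upper bound shown.

| Loss and penalty | Feature norm | $\mathrm{Err}_{\rm out}$ | $\overline{\mathrm{Err}}$ |
|---|---|---|---|
| Lipschitz loss, strongly convex penalty | no further condition | $O(n^{-1/2})$ | $O(n^{-1/4})$ |
| Hinge or absolute loss, elastic net | bounded | $\asymp n^{-1/2}$ | $\asymp n^{-1/4}$ |
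| Hinge or absolute loss, ridge | bounded | $\asymp n^{-1/2}$ | $\gtrsim(n\log n)^{-1/4}$ |
| Logistic loss, ridge | bounded | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Logistic loss, ridge | four moments | $O(n^{-1/2})$ | $\asymp n^{-1/4}$ |

In the slow cases $\mathrm{Err}_{\rm out}$ fluctuates on a scale much larger than $n^{-1/2}$, and LO follows these fluctuations with correlation tending to one.

### 1.1 Notation

The ratio $\delta=n/p$ and the parameter $\lambda>0$ are fixed. Positive constants $c,C$ may change from line to line. They depend only on $\delta$, $\lambda$ and the constants in the assumptions. The norm $\|\cdot\|$ is Euclidean.

We write $\hat\beta_{/I}$ for the fit without the observations in $I$, and $D_{/i}$ for the data without observation $i$. The mean error of a fit on $n'$ observations, with $P$, $p$ and $\lambda$ unchanged, is $\overline{\mathrm{Err}}(n')$. For a class $\mathcal P$ of distributions and a target $\tau\in\{\mathrm{Err}_{\rm out},\overline{\mathrm{Err}}\}$, let
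$$
\mathcal M(\tau;\mathcal P)=\inf_T\sup_{P\in\mathcal P}\big(\mathbb E(T-\tau)^2\big)^{1/2},
$$
where $T$ ranges over all functions of $D$.

### 1.2 Earlier work on the two targets

The prevailing view is that cross validation estimates $\overline{\mathrm{Err}}$ better than $\mathrm{Err}_{\rm out}$. Hastie, Tibshirani and Friedman (2009, §7.12) support it by simulation, and Bates, Hastie and Tibshirani (2024) prove it for least squares in the Gaussian linear model.

The closest result in the opposite direction is due to Luo and Barber (2024). They show that evaluating an algorithm can be much harder than evaluating a fitted model, for tests that treat the algorithm as a black box. Our lower bounds concern specific, fully known convex estimators. They apply to every estimator of the risk, and they identify the rate.

In the proportional regime, Zou et al. (2024) extend the RZM bound to nonsmooth penalties with Gaussian features. Park and Lee (2026) give inference for $\mathrm{Err}_{\rm out}$ in the Gaussian logistic model. The preprint arXiv:2612.41595 computes limiting variances of cross validation for particular learners, and arXiv:2612.22189 studies its bias and variance under a directional stability assumption on the Hessian.

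We know of no earlier bound on the fluctuations of $\mathrm{Err}_{\rm out}$ in this regime under a covariance condition alone. The usual stability argument (Bousquet and Elisseeff, 2002) does not give one. A single observation can move $\mathrm{Err}_{\rm out}$ by $n^{-1/2}$, so that argument bounds the variance only by a constant.

## 2 Main results

### 2.1 Our assumptions

**Assumption 1.** $\mathbb E[xx^\top]\preceq(\rho/p)I$.

This is the covariance condition of RZM. They also center the features, as we do in all lower bounds.

**Assumption 2.** The loss $\ell(y\mid\cdot)$ is convex, nonnegative and 1-Lipschitz, and $\phi(y,\cdot)$ is 1-Lipschitz. Both $\mathbb E\,\ell(y\mid0)^2$ and $\mathbb E\,\phi(y,0)^2$ are at most a constant $b$. The regularizer $r$ is 1-strongly convex and is minimized at $0$.

Other Lipschitz and curvature constants are absorbed by rescaling. No model for $y$ given $x$ is needed.

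**Example 1.** For $y\in\{\pm1\}$ and $\phi=\ell$, Assumption 2 holds for the hinge loss $(1-yz)_+$, the absolute loss $|y-z|$ and the logistic loss $\log(1+e^{-yz})$, with a ridge or elastic-net penalty.

The next assumption is used only where stated.

**Assumption 3.** There are constants $B\ge1$ and $\gamma$ such that $\|x\|\le B$ almost surely, $r(\beta)=\frac12\|\beta\|^2+\sum_kh(\beta_k)$ with $h$ convex, and
$$
|\dddot\ell|\le\gamma\ddot\ell,\qquad |\dddot h|\le\gamma\ddot h,\qquad|\ddot\phi|\le\gamma .
$$

Dots denote derivatives, taken in $z$ for $\ell$ and $\phi$. The first two inequalities are the generalized self-concordance of Bach (2010).

**Example 2.** These derivative conditions hold for the logistic, pseudo-Huber and smoothed absolute losses of RZM, with the ridge or smoothed elastic-net penalty, when the smoothing parameters are fixed.

### 2.2 Main theorems

**Theorem 1.** *Under Assumptions 1 and 2,*
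$$
\mathbb E\big(\mathrm{Err}_{\rm out}-\overline{\mathrm{Err}}\big)^4\le\frac Cn .
$$
*Moreover $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C/n$, and therefore $\mathbb E(\mathrm{LO}-\overline{\mathrm{Err}})^2\le C/\sqrt n$.*

Appendix B contains the proof. The bound on $\mathrm{LO}-\mathrm{Err}_{\rm out}$ is that of RZM, and we repeat their argument only to remove differentiability.

For the first bound we compare a constrained and an unconstrained minimum. This device is standard for Gaussian designs (Thrampoulidis, Abbasi and Hassibi, 2018; Miolane and Montanari, 2021). It costs a square root, and one might expect that cost to be an artifact of the proof. The next theorem shows that it is real.

**Theorem 2.** *Let $n=p$ and $\lambda=1$. Let $\phi=\ell$ be the hinge or the absolute loss, and let $r(\beta)=\frac12\|\beta\|^2+\alpha\|\beta\|_1$ with $\alpha\in\{0,1\}$. Let $\mathcal P$ be the class of distributions with $y\in\{\pm1\}$, $\mathbb Ex=0$ and $\|x\|\le4$ that satisfy Assumption 1 with $\rho=200$. For all large $n$,*
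$$
\mathcal M(\overline{\mathrm{Err}};\mathcal P)\ge\begin{cases}c\,n^{-1/4},&\alpha=1,\\ c\,(n\log n)^{-1/4},&\alpha=0,\end{cases}\qquad\quad \mathcal M(\mathrm{Err}_{\rm out};\mathcal P)\ge c\,n^{-1/2}.
$$

Appendix C contains the proof. For the elastic net, LO is thus minimax rate optimal for both targets, at two different rates.

The construction uses many rare features. Kinks hold the coefficient of each one at $1/4$ if the feature has been observed, and at $0$ otherwise. One further kink ties a single important coefficient to the number of observed rare features. That number fluctuates by $\sqrt n$, and the important coefficient then fluctuates by $n^{1/4}$. The construction was suggested by the classical example of a Lipschitz function on the discrete cube with fluctuations of order $n^{1/4}$ (Ledoux and Talagrand, 1991, Chapter 1).

**Corollary 1.** *In the setting of Theorem 2 with $\alpha=1$, for every large $n$ some $P\in\mathcal P$ satisfies*
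$$
\operatorname{Var}(\mathrm{Err}_{\rm out})\asymp n^{-1/2},\qquad \operatorname{corr}(\mathrm{LO},\mathrm{Err}_{\rm out})\ge1-Cn^{-1/2}.
$$

*Proof.* By Theorem 2, some $P$ has $\mathbb E(\mathrm{LO}-\overline{\mathrm{Err}})^2\ge cn^{-1/2}$. Theorem 1 and the triangle inequality then give the order of the variance. Hence $\eta=\operatorname{Var}(\mathrm{LO}-\mathrm{Err}_{\rm out})/\operatorname{Var}(\mathrm{Err}_{\rm out})\le Cn^{-1/2}$, and the correlation is at least $\sqrt{1-\eta}$. ∎

**Remark 1.** Replace the absolute loss and the $\ell_1$ norm by the smooth approximations in RZM, with smoothing parameters equal to $n$. The objective changes uniformly by $O(1)$, so $\hat\beta$ moves by $O(1)$ and $\mathrm{Err}_{\rm out}$ by $O(n^{-1/2})$. The lower bounds for $\overline{\mathrm{Err}}$ therefore also hold for twice differentiable problems, on which the constant of RZM stays bounded.

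### 2.3 Extensions

When the smoothness is fixed and the features are bounded, the two targets agree to order $n^{-1/2}$. This requires no independence between coordinates and no concentration inequality for $x$.

**Theorem 3.** *Under Assumptions 1–3, $\operatorname{Var}(\mathrm{Err}_{\rm out})\le C/n$, and for $t\ge1$,*
$$
\mathbb P\big(|\mathrm{Err}_{\rm out}-\overline{\mathrm{Err}}|>t/\sqrt n\big)\le2e^{-ct}.
$$
*Consequently $\mathbb E(\mathrm{LO}-\overline{\mathrm{Err}})^2\le C/n$.*

The proof, in Appendix D, rests on one estimate that holds for every training set. A new observation may move $\hat\beta$ by a constant, but it moves it by only $O(p^{-1/2})$ in root mean square along any fixed direction.

**Remark 2.** The variance bound persists if boundedness is relaxed to $\mathbb E[\|x\|^2\mathbf 1\{\|x\|>B\}]\le1/n$, which covers Gaussian features. Setting the long training vectors to zero moves $\hat\beta$ by at most $\lambda^{-1}\sum_i\|x_i\|\mathbf 1\{\|x_i\|>B\}$, and this is $O(1)$ in $L^2$.

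In their own extension, RZM assume a fourth moment of $\|x\|$. That is not enough to close the gap, even for their leading example.

**Theorem 4.** *Let $n=p$ and $\lambda=1$. Let $\phi=\ell$ be the logistic loss and $r(\beta)=\frac12\|\beta\|^2$. Let $\mathcal P'$ be the class of distributions with $y\in\{\pm1\}$, $\mathbb Ex=0$ and $\mathbb E\|x\|^4\le\rho$ that satisfy Assumption 1. If $\rho$ is a large enough absolute constant, then $\mathcal M(\overline{\mathrm{Err}};\mathcal P')\asymp n^{-1/4}$.*

Appendix E contains the proof. The distributions used there do not follow a logistic model.

## 3 Connection of $K$-fold cross validation and $\mathrm{Err}_{\rm out}$

RZM motivate LO by the bias of $K$-fold cross validation in high dimensions. The same tools determine how large this bias can be. Split the data into $K\ge2$ folds $I_1,\dots,I_K$ of equal size, and let
$$
\mathrm{CV}_K=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\phi(y_i,x_i^\top\hat\beta_{/I_k}).
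$$

**Theorem 5.**

*(a) Under Assumptions 1 and 2, $\mathbb E(\mathrm{CV}_K-\mathrm{Err}_{\rm out})^2\le C/K$.*

*(b) In the setting of Theorem 2 with $\alpha=1$, there is a constant $K_0$ such that, whenever $K_0\le K\le\sqrt n$, some $P\in\mathcal P$ has $|\mathbb E\,\mathrm{CV}_K-\overline{\mathrm{Err}}|\ge c/\sqrt K$.*

*(c) Under Assumptions 1–3, $|\mathbb E\,\mathrm{CV}_K-\overline{\mathrm{Err}}|\le C/K$ and $\mathbb E(\mathrm{CV}_K-\mathrm{Err}_{\rm out})^2\le C(n^{-1}+K^{-2})$.*

Appendix F contains the proof. With bounded features, $\sqrt n$ folds match the rate of LO for ridge logistic regression. For the elastic-net support vector machine, the same number of folds can leave an error of order $n^{-1/4}$.

## 4 Conclusion

Conditioning on the data is essential in the bound of RZM. Under a covariance condition, the error of the fitted model can be estimated at rate $n^{-1/2}$, while its mean can in general be estimated only at rate $n^{-1/4}$. Smoothness and bounded features together close the gap, and neither does so alone.

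Our lower bounds are worst-case constructions, and we do not claim that they describe typical data. We have not removed the factor $(\log n)^{1/4}$ for the pure ridge penalty, nor found the exponent when $\|x\|$ has a finite number of moments greater than four. The constant in Theorem 3 is doubly exponential in $\gamma B^2/\lambda$, and we do not know its true order.

# Supplementary Material

## A Background material

We use the Chernoff and bounded differences inequalities, and the following four standard facts.

**Efron–Stein** (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Z$ is a function of $D$ and each $Z_i$ is a function of $D_{/i}$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Freedman (1975).** If a martingale starts at $0$, has increments bounded by $a$, and has total conditional variance at most $v$, then its final value exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2v+2as))$.

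**Strong convexity.** If $F$ is $\lambda$-strongly convex with minimizer $\hat\beta$, then $F(\beta)-F(\hat\beta)\ge\frac\lambda2\|\beta-\hat\beta\|^2$. Also $\|\beta-\hat\beta\|\le\|g\|/\lambda$ for every subgradient $g$ of $F$ at $\beta$.

**Two-point bound.** Let $Q_0,Q_1$ be laws of $D$, with targets $\tau_0(D),\tau_1(D)$. Every estimator $T$ satisfies
$$
\mathbb E_0(T-\tau_0)^2+\mathbb E_1(T-\tau_1)^2\ge\frac12\int(\tau_0-\tau_1)^2\,d(Q_0\wedge Q_1).\tag{1}
$$
The measure $Q_0\wedge Q_1$ has mass $1-\mathrm{TV}(Q_0,Q_1)$. If the one-observation laws have $\chi^2$ divergence at most $1/(8n)$, then $\mathrm{TV}(Q_0,Q_1)\le\frac12\sqrt{e^{1/8}-1}<\frac14$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $\mathcal R$ is $\sqrt{\rho/p}$-Lipschitz.*

*(ii) $\mathbb E\|\hat\beta_{/I}\|^2\le2n\sqrt b/\lambda$ for every index set $I$.*

*(iii) If $\beta$ is independent of $(y,x)$ and $\mathbb E\|\beta\|^2\le Cn$, then $\mathbb E\,\ell(y\mid x^\top\beta)^2\le C$ and $\mathbb E\,\phi(y,x^\top\beta)^2\le C$.*

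*(iv) For $I\subset J$, $\mathbb E\|\hat\beta_{/I}-\hat\beta_{/J}\|^2\le C|J\setminus I|$.*

*Proof.* Parts (i) and (iii) follow from the Lipschitz bounds and $\mathbb E(x^\top v)^2\le\rho\|v\|^2/p$. Comparing the objective at its minimizer and at $0$ gives $\frac\lambda2\|\hat\beta_{/I}\|^2\le\sum_i\ell(y_i\mid0)$, which proves (ii). Since the loss is nonnegative,
$$
\tfrac\lambda2\|\hat\beta_{/I}-\hat\beta_{/J}\|^2\le\sum_{i\in J\setminus I}\ell(y_i\mid x_i^\top\hat\beta_{/J}).
$$
Now (iv) follows from (ii) and (iii). ∎

## B Proof of Theorem 1

**Fluctuations.** Let $\mathrm{med}$ be a median of $\mathrm{Err}_{\rm out}$, and define the compact set
$$
A=\{\beta:\ \mathcal R(\beta)\le\mathrm{med},\ \ \|\beta\|^2\le8n\sqrt b/\lambda\}.
$$
Lemma 1(ii) and Markov's inequality give $\mathbb P(\hat\beta\in A)\ge1/4$. Put $V(D)=\min F_D$ and $V_A(D)=\min_AF_D$.

If $\beta'$ minimizes $F_{D_{/i}}$ over $A$, then
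$$
0\le V_A(D)-V_A(D_{/i})\le\ell(y_i\mid x_i^\top\beta').
$$
By Efron–Stein and Lemma 1(iii), $\operatorname{Var}V_A\le Cn$. The same argument gives $\operatorname{Var}V\le Cn$.

The difference $G=V_A-V$ vanishes with probability at least $1/4$. Cauchy–Schwarz gives $(\mathbb EG)^2\le\frac34\mathbb EG^2$, so $\mathbb EG^2\le4\operatorname{Var}G\le Cn$. By Lemma 1(i) and strong convexity,
$$
(\mathrm{Err}_{\rm out}-\mathrm{med})_+^2\le\frac\rho p\operatorname{dist}(\hat\beta,A)^2\le\frac{2\rho}{\lambda p}\,G .
$$
Thus $\mathbb E(\mathrm{Err}_{\rm out}-\mathrm{med})_+^4\le C/n$. Reversing the first inequality in the definition of $A$ bounds the negative part. By Jensen's inequality, the median may then be replaced by the mean.

**Cross validation.** The next lemma is the covariance argument of RZM, written for $K$ folds.

**Lemma 2.** *Under Assumptions 1 and 2, $\ \mathbb E\big(\mathrm{CV}_K-\frac1K\sum_k\mathcal R(\hat\beta_{/I_k})\big)^2\le C/n$.*

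*Proof.* For $i\in I_k$, let $g_i=\phi(y_i,x_i^\top\hat\beta_{/I_k})-\mathcal R(\hat\beta_{/I_k})$. The quantity to be bounded is $\mathbb E(n^{-1}\sum_ig_i)^2$. We have $\mathbb E[g_i\mid D_{/i}]=0$ and $\mathbb Eg_i^2\le C$. Distinct terms from the same fold are uncorrelated.

For $i,j$ in different folds, let $g_i^j$ be $g_i$ with observation $j$ also removed from the fit. Integrating over observation $i$ or $j$ shows that $g_i^jg_j$, $g_ig_j^i$ and $g_i^jg_j^i$ all have mean zero. Hence
$$
\mathbb E\,g_ig_j=\mathbb E\,(g_i-g_i^j)(g_j-g_j^i).
$$
By Lemma 1(iv),
$$
\mathbb E(g_i-g_i^j)^2\le\frac\rho p\,\mathbb E\|\hat\beta_{/I_k}-\hat\beta_{/I_k\cup\{j\}}\|^2\le\frac Cn .
$$
So $|\mathbb Eg_ig_j|\le C/n$, and summing proves the lemma. ∎

Parts (i) and (iv) of Lemma 1 give $\mathbb E(\mathcal R(\hat\beta_{/I_k})-\mathrm{Err}_{\rm out})^2\le C/K$. Together with Lemma 2, this yields
$$
\mathbb E(\mathrm{CV}_K-\mathrm{Err}_{\rm out})^2\le C/K.\tag{2}
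$$
The case $K=n$ completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Here and in Appendix E, we describe observations with $y=1$ and then multiply $(y,x)$ by an independent random sign. This centers $x$ and changes neither the objective nor the risk. We call $x^\top\beta$ the margin of the observation.

Both losses in Theorem 2 equal $1-z$ at margins $z\le1$. Both have every point of $[-1,0]$ as a subgradient at $z=1$. The proof uses only these two facts and Assumption 2.

### C.1 The distributions

If $\alpha=1$, set $d=\lfloor n/8\rfloor$. If $\alpha=0$, set $q=\lceil100\log n\rceil$, $d=\lfloor n/(16q)\rfloor$ and $\omega=\sqrt{n/8}$. Let $e_0,e_1,\dots,e_d,e_*$ be distinct coordinate vectors. Take parameters $\theta\in[1,2]$ and $L\in[d^{1/4},d/\sqrt n]$, and put
$$
s_0=d\big(1-(1-1/n)^n\big),\qquad m=\tfrac14\big(s_0+L\sqrt n+L^2\big).
$$
Then $d/8\le m\le3d/4$. Define $P_\theta$ as follows, with $k=1,\dots,d$.

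| Type | $x$ | Probability |
|---|---|---|
| switch $k$ | $4e_k$ | $\theta/n$ each |
| link | $(e_1+\dots+e_d+Le_0)/m$ | $d/n$ |
| readout | $e_0/\sqrt n$ | $1/4$ |
| anchor (only if $\alpha=0$) | $e_*/\omega$ | $1/4$ |
| pin $k$ (only if $\alpha=0$) | $e_*/\omega-e_k/q$ | $q/n$ each |
| null | $0$ | the rest, at least $1/4$ |

The anchors and pins imitate the missing $\ell_1$ penalty. The first five types contribute at most $32/n$, $128/n$, $1/n$, $2/n$ and $3/n$ to the operator norm of $\mathbb E[xx^\top]$. Hence $P_\theta\in\mathcal P$ for large $n$.

Draw $n'$ observations, where $n/2\le n'\le n$ if $\alpha=1$ and $n'=n$ if $\alpha=0$. Call $k$ occupied if switch $k$ occurs, and let $S$ be the number of occupied indices. Its mean is
$$
s=d\big(1-(1-\theta/n)^{n'}\big).
$$
The occupancy indicators are negatively correlated, so $\operatorname{Var}S\le d$.

**Lemma 3.** *If $|s-s_0|\le L^2$, then under $P_\theta$,*
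$$
\overline{\mathrm{Err}}(n')=a_n+\frac{s-s_0}{16L\sqrt n}-\Big(\theta-\frac{1-\alpha}4\Big)\frac sn+O\Big(\frac{L\eta}{\sqrt n}+\frac1{n^2}\Big),
$$
*where $a_n$ does not depend on $\theta$ or $n'$, the implied constant is absolute, and*
$$
\eta=\frac{d+(s-s_0)^2}{L^4}+\frac{1+(n-n')^2/n}{L^2}.
$$

*Proof.* Let $\mathcal E$ be the event that all of the following hold:

- $|S-s_0|<L\sqrt n$;
- there are at least $3d/8$ links;
- if $\alpha=0$, there are at least $n/8$ anchors, and each pin type occurs between $q/2$ and $2q$ times.

We have $|s-s_0|\le L^2\le L\sqrt n/8$ and $L\ge d^{1/4}$. The bounded differences inequality for $S$ and Chernoff bounds for the counts give $\mathbb P(\mathcal E^c)\le n^{-3}$ for large $n$.

On $\mathcal E$, define a candidate $\beta^\circ$ by
$$
\beta^\circ_k=\tfrac14\mathbf 1\{k\text{ occupied}\},\qquad
\beta^\circ_0=\frac{m-S/4}{L}=\frac{\sqrt n+L}4-\frac{S-s_0}{4L}\in(0,\sqrt n).
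$$
Set $\beta^\circ_*=\omega$ if $\alpha=0$, and set all other coordinates to zero.

At $\beta^\circ$, the links, the anchors, the observed switches and the pins of unoccupied indices have margin exactly $1$. All other observations have margin below $1$. Consider the vectors
$$
\beta^\circ+\alpha\zeta-\sum_it_ix_i,\qquad \zeta\in\partial\|\beta^\circ\|_1,
$$
where $t_i\in[0,1]$ is free at margin $1$ and $t_i=1$ otherwise. Each of them is a subgradient of the objective at $\beta^\circ$.

The links contribute $-\mu(e_1+\dots+e_d+Le_0)$. Since $m\le3d/4$, any $\mu\in[0,\frac12]$ is available. Let $w_k=1$ if $\alpha=1$, and let $w_k$ be the number of pins of type $k$ divided by $q$ if $\alpha=0$. In both cases $w_k\in[\frac12,2]$. For each $\mu\in[0,\frac12]$, we can make every coordinate except coordinate $0$ vanish:

- **Occupied $k$.** The coordinate equals $\frac14+w_k-\mu-4\sum t_i$, with the sum over the switches of type $k$. It can be made zero because $\frac14+w_k-\mu\in[0,4]$.
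- **Unoccupied $k$.** The $\ell_1$ term or the pins supply any value in $[0,w_k]$. This cancels $-\mu$.
- **Coordinate $*$, when $\alpha=0$.** The $t_i$ of the pins and anchors must sum to $\omega^2=n/8$. The pins contribute at most $2qd\le n/8$, and the anchors supply the remainder.

Let $N$ be the number of readouts. Coordinate $0$ equals
$$
\beta_0^\circ+\alpha-\frac N{\sqrt n}-L\mu=L\Big(\frac14+\xi-\mu\Big),\qquad
\xi=-\frac{S-s_0}{4L^2}+\frac{\alpha+\sqrt n/4-N/\sqrt n}{L}.
$$
Choose $\mu\in[0,\frac12]$ nearest to $\frac14+\xi$. The subgradient then has norm $L(|\xi|-\frac14)_+\le L\xi^2$. Strong convexity and Lemma 1(i) give
$$
|\mathcal R(\hat\beta)-\mathcal R(\beta^\circ)|\le CL\xi^2/\sqrt n\quad\text{on }\mathcal E.
$$
The bounds on the means and variances of $S$ and $N$ give $\mathbb E\xi^2\le C\eta$.

It remains to compute $\mathcal R(\beta^\circ)$. The switches contribute $\theta(d-S)/n$, the readouts $\frac14(1-\beta_0^\circ/\sqrt n)$, and the pins $(1-\alpha)S/(4n)$. Links and anchors contribute nothing. The null type contributes its probability, which is a constant minus $\theta d/n$. Therefore
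$$
\mathcal R(\beta^\circ)=a_n+\frac{S-s_0}{16L\sqrt n}-\Big(\theta-\frac{1-\alpha}4\Big)\frac Sn .
$$
The right side is always $O(\sqrt n)$. Also $\mathcal R(\hat\beta)=O(1)$ always, because $\|\hat\beta\|^2\le2n$. So $\mathcal E^c$ contributes $O(n^{-2})$ when we take expectations. ∎

### C.2 The lower bound for $\overline{\mathrm{Err}}$

Take $n'=n$ and $L=Md^{1/4}$, with a constant $M\ge1$. Compare $\theta=1$ with $\theta=1+1/(4\sqrt d)$. The $\chi^2$ divergence of the second law from the first is
$$
\frac1{16n}\Big(1+\frac{d/n}{P_1(x=0)}\Big)\le\frac1{8n}.
$$

Under the first law $s=s_0$. Under the second, $c\sqrt d\le s-s_0\le\sqrt d/4$. In both cases $\eta\le CM^{-4}$ for large $n$. By Lemma 3, the two values of $\overline{\mathrm{Err}}$ differ by at least
$$
\frac{d^{1/4}}{\sqrt n}\Big(\frac cM-\frac C{M^3}\Big)-\frac C{\sqrt n},
$$
where $c$ and $C$ do not depend on $M$. Fix $M$ large. The difference is then at least $c\,d^{1/4}/\sqrt n$ for large $n$. Now apply (1), using $d\asymp n$ if $\alpha=1$ and $d\asymp n/\log n$ if $\alpha=0$.

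### C.3 The lower bound for $\mathrm{Err}_{\rm out}$

Let $x=e_0/\sqrt n$ with probability $\pi$, and $x=0$ otherwise. If $N$ observations are nonzero, then $\hat\beta_0=(N/\sqrt n-\alpha)_+$ and $\mathrm{Err}_{\rm out}=1-\pi\hat\beta_0/\sqrt n$.

The laws with $\pi=\frac14$ and $\pi=\frac14+\frac1{8\sqrt n}$ have $\chi^2$ divergence $1/(12n)$. On the event $N\ge n/8$, whose probability tends to one under both laws, their targets differ by at least $c/\sqrt n$. Now apply (1). ∎

## D Proof of Theorem 3

**Lemma 4.** *Suppose Assumptions 1–3 hold, and put $\kappa=\gamma B^2/\lambda$. Fix any training set whose features have norm at most $B$. Let $\Delta$ be the change in the fit when one observation from $P$ is added. Then $\|\Delta\|\le B/\lambda$ and*
$$
\mathbb E[\Delta\Delta^\top]\preceq\exp\big(2\kappa e^{\kappa/2}\big)\frac{\rho}{\lambda^2p}\,I .
$$

*Proof.* Write the fixed objective as
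$$
F(\beta)=\tfrac\lambda2\|\beta\|^2+\sum_jf_j(a_j^\top\beta),
$$
where the $a_j$ are the training features and the coordinate vectors. Then $\|a_j\|\le B$ and $|\dddot f_j|\le\gamma\ddot f_j$.

Let $\beta(u)$ minimize $F(\beta)-u^\top\beta$. This map is $1/\lambda$-Lipschitz, and its Jacobian is the inverse Hessian of $F$ at $\beta(u)$. By the first order condition, the fit after adding $(y,x)$ equals $\beta(u)$, where $u=-\dot\ell\,x$ and $\dot\ell$ is evaluated at the new fit. Hence
$$
\|u\|\le B,\qquad\mathbb E[uu^\top]\preceq(\rho/p)I .
$$

For $s\in[0,1]$ define
$$
\Delta_s=\beta(su)-\beta(0),\qquad D_j(s)=\ddot f_j(a_j^\top\beta(su)),\qquad H_s=\lambda I+\sum_jD_j(s)a_ja_j^\top,
$$
and let $Q(s)=\sup_{\|v\|=1}\big(\mathbb E(v^\top\Delta_s)^2\big)^{1/2}$. Note that $\|\Delta_s\|\le B/\lambda$.

Fix a unit vector $v$ and set $w=H_0^{-1}v$, which is not random. The resolvent identity gives
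$$
\frac d{ds}v^\top\Delta_s=w^\top u-\sum_j\big(D_j(s)-D_j(0)\big)(a_j^\top w)(a_j^\top H_s^{-1}u).\tag{3}
$$
The first term has $L^2$ norm at most $\lambda^{-1}\sqrt{\rho/p}$.

By self-concordance, $D_j(s)=e^{\tau_j}D_j(0)$ with $|\tau_j|\le\gamma|a_j^\top\Delta_s|\le\kappa$. Hence
$$
|D_j(s)-D_j(0)|=2\sinh\Big(\frac{|\tau_j|}2\Big)\sqrt{D_j(0)D_j(s)}\le\gamma e^{\kappa/2}\,|a_j^\top\Delta_s|\sqrt{D_j(0)D_j(s)} .
$$
By Cauchy–Schwarz, the square of the sum in (3) is at most
$$
\gamma^2e^{\kappa}\Big(\sum_jD_j(0)(a_j^\top w)^2(a_j^\top\Delta_s)^2\Big)\Big(\sum_jD_j(s)(a_j^\top H_s^{-1}u)^2\Big).
$$
The second bracket is at most $u^\top H_s^{-1}u\le B^2/\lambda$. In the first bracket only $\Delta_s$ is random, so its expectation is at most
$$
B^2Q(s)^2\,w^\top H_0w\le B^2Q(s)^2/\lambda .
$$
The sum in (3) thus has $L^2$ norm at most $\kappa e^{\kappa/2}Q(s)$. Integrating (3) and taking the supremum over $v$ gives
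$$
Q(s)\le\lambda^{-1}\sqrt{\rho/p}+\kappa e^{\kappa/2}\int_0^sQ(t)\,dt .
$$
Gronwall's inequality at $s=1$ proves the lemma. ∎

We have $\|\nabla\mathcal R\|\le\sqrt{\rho/p}$, and $\nabla\mathcal R$ is $(\gamma\rho/p)$-Lipschitz. Put $\Delta_i=\hat\beta-\hat\beta_{/i}$ and $\xi_i=\mathcal R(\hat\beta)-\mathcal R(\hat\beta_{/i})$. Then
$$
\big|\xi_i-\nabla\mathcal R(\hat\beta_{/i})^\top\Delta_i\big|\le\frac{\gamma\rho B^2}{2p\lambda^2}.
$$
Lemma 4, applied conditionally on $D_{/i}$, gives
$$
|\xi_i|\le C/\sqrt n,\qquad\mathbb E[\xi_i^2\mid D_{/i}]\le C/n^2.\tag{4}
$$
Efron–Stein now yields $\operatorname{Var}(\mathrm{Err}_{\rm out})\le C/n$.

For the tail bound, let $\mathcal F_i$ be generated by the first $i$ observations. The $i$th increment of the Doob martingale of $\mathrm{Err}_{\rm out}$ is $\mathbb E[\xi_i\mid\mathcal F_i]-\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. By (4), it is bounded by $C/\sqrt n$ and has conditional variance at most $C/n^2$. Freedman's inequality gives the claim. The statement about LO follows from Theorem 1. ∎

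## E Proof of Theorem 4

The upper bound follows from Theorem 1, so we prove the lower bound.

**Constants.** Let $\psi(z)=1/(1+e^z)$, the negative derivative of the loss. For an integer $N\ge0$, let $G_N(a)$ be the unique solution of
$$
G=N\psi(a+G).
$$
It takes values in $[0,N]$, and it is nonincreasing and 1-Lipschitz in $a$. With $N\sim\mathrm{Poisson}(1)$, put
$$
g_0(a)=\mathbb E\,G_N(a),\qquad g_1(a)=\tfrac12\big(g_0(a+1)+g_0(a-1)\big).
$$
The function $g_0$ decreases from $1$ to $0$. If $g_1\equiv g_0$, then $g_0$ would be affine on the integers, which is impossible. Fix $\tau_0$ with $g_1(\tau_0)\ne g_0(\tau_0)$, and set
$$
H_j=1+\tfrac j{10}\big(1-\psi(\tfrac j{10})\big)\ \ (j=1,2),\qquad \chi=H_1^{-1}+H_2^{-1},\qquad c_*=\tau_0-\chi g_0(\tau_0).
$$
For $J\in\{0,1\}$, let $\Gamma_J$ be the unique solution of $\Gamma=g_J(c_*+\chi\Gamma)$. Then $\Gamma_0=g_0(\tau_0)$, $\Gamma_1\ne\Gamma_0$ and $H_1\neq H_2$.

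**The distributions.** Let $d=\lfloor\sqrt n\rfloor$, and let $e_1,\dots,e_d,f_1,f_2$ be distinct coordinate vectors. Put
$$
u_1=\tfrac1{10}+c_*\sqrt{d/n},\qquad u_2=\tfrac1{10},\qquad\pi_j=\frac{u_j}{j\,\psi(ju_j)}.
$$
For large $n$ we have $\pi_1+\pi_2<1/2$. For $\varepsilon\in[0,\frac12]$, define $P_\varepsilon$ as follows, where the $\sigma_k$ are independent random signs.

| $x$ | Probability |
|---|---|
| $jf_j/\sqrt n$, for $j=1,2$ | $\pi_j$ |
| $e_k+(f_1-f_2)/\sqrt d$, for $k\le d$ | $1/n$ each |
| $\sum_k\sigma_ke_k-30f_1$ (an outlier) | $\varepsilon/n$ |
| $0$ | the rest |

Each line contributes $O(1/n)$ to the operator norm of $\mathbb E[xx^\top]$ and $O(1)$ to $\mathbb E\|x\|^4$. So $P_\varepsilon\in\mathcal P'$ for an absolute constant $\rho$.

**The fit.** Condition on the sample containing exactly $J\in\{0,1\}$ outliers. Let $M_j$ and $N_k$ be the counts from the first two lines. If $J=1$, let $\sigma$ be the sign vector of the outlier and let $t$ be $\psi$ of its fitted margin. If $J=0$, let $t=0$. Write
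$$
\hat u_j=f_j^\top\hat\beta/\sqrt n,\qquad\tau=\sqrt{n/d}\,(\hat u_1-\hat u_2).
$$
The first order conditions are
$$
\hat\beta_k=t\sigma_k+G_{N_k}(\tau+t\sigma_k),\qquad
\hat u_j-j\frac{M_j}n\psi(j\hat u_j)=(-1)^{j-1}\sqrt{\frac dn}\,\Gamma+O(n^{-1/2}),
$$
where $\Gamma=d^{-1}\sum_kG_{N_k}(\tau+t\sigma_k)$. Note that $0\le\Gamma\le d^{-1}\sum_kN_k=1+o_p(1)$.

The map $u\mapsto u-j\pi_j\psi(ju)$ vanishes at $u_j$. Its derivative is at least $1$ everywhere and tends to $H_j$ at $u_j$, and its second derivative is bounded. Since $M_j/n=\pi_j+O_p(n^{-1/2})$,
$$
\hat u_j-u_j=(-1)^{j-1}\sqrt{\frac dn}\Big(\frac\Gamma{H_j}+o_p(1)\Big),\qquad\tau=c_*+\chi\Gamma+o_p(1).\tag{5}
$$
The margin of the outlier is at most
$$
d+\sum_kN_k-30\sqrt n\,\hat u_1=-(1+o_p(1))\sqrt n .
$$
Hence $t\to J$ in probability.

The $N_k$ are exchangeable with bounded moments, and any two of them converge to independent Poisson$(1)$ variables. By Chebyshev's inequality, $d^{-1}\sum_kG_{N_k}(a+J\sigma_k)\to g_J(a)$ in probability for each $a$. The Lipschitz bound makes this convergence uniform on compact sets. Together with (5), it gives $\Gamma=g_J(c_*+\chi\Gamma)+o_p(1)$. Since $g_J$ is nonincreasing, $\Gamma\to\Gamma_J$ in probability.

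**The risk.** The second and third lines of the table contribute $O_p(n^{-1/2})$ to $\mathcal R(\hat\beta)$. The last line contributes a constant up to $O(1/n)$. The first line contributes $\sum_j\pi_j\log(1+e^{-j\hat u_j})$, whose partial derivatives at $(u_1,u_2)$ are $-u_1$ and $-u_2$.

By (5), there are numbers $a_n$, not depending on $\varepsilon$, such that conditionally on $J\in\{0,1\}$,
$$
Z_n:=n^{1/4}(\mathrm{Err}_{\rm out}-a_n)\ \xrightarrow{\ p\ }\ z_J:=-\tfrac1{10}\big(H_1^{-1}-H_2^{-1}\big)\Gamma_J .
$$
In particular $z_1\ne z_0$.

Now remove the conditioning. Since $\mathbb P(J=0)\to e^{-\varepsilon}>\frac12$, the medians of $Z_n$ tend to $z_0$. Theorem 1 then gives $\limsup\mathbb E(Z_n-z_0)^4\le C$, with $C$ independent of $\varepsilon$. Also $\mathbb P(J=1)\to\varepsilon e^{-\varepsilon}$ and $\mathbb P(J\ge2)\le\varepsilon^2$. Uniform integrability and Hölder's inequality yield
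$$
\mathbb EZ_n=z_0+\varepsilon e^{-\varepsilon}(z_1-z_0)+O(\varepsilon^{3/2})+o(1).
$$

Fix a small $\varepsilon>0$. The values of $\overline{\mathrm{Err}}$ under $P_0$ and $P_\varepsilon$ then differ by at least $cn^{-1/4}$. The two laws of $D$ are within total variation $\varepsilon$, so (1) completes the proof. ∎

## F Proof of Theorem 5

Part (a) is (2). For the other two parts, note that $\mathbb E\,\mathrm{CV}_K=\overline{\mathrm{Err}}(n-n/K)$.

**(b)** Use Lemma 3 with $\alpha=1$, $\theta=1$ and $L=M\sqrt{n/K}$, where $M\ge1$. If $81M^2\le K\le\sqrt n$, then $d^{1/4}\le L\le d/\sqrt n$.

For $n'=n$ we have $s=s_0$. For $n'=n-n/K$ we have $cn/K\le s_0-s\le d/K\le L^2$. In both cases
$$
\eta\le C\Big(\frac1{M^4}+\frac1{M^2K}\Big)\le\frac C{M^4}.
$$
Therefore
$$
\big|\overline{\mathrm{Err}}(n)-\overline{\mathrm{Err}}(n-n/K)\big|\ge\frac1{\sqrt K}\Big(\frac cM-\frac C{M^3}\Big)-\frac CK .
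$$
Fix $M$ large, and then $K_0$ large.

**(c)** Lemma 4 holds for training sets of any size, so (4) holds at every sample size $n'\le n$. It gives
$$
\big|\overline{\mathrm{Err}}(n')-\overline{\mathrm{Err}}(n'-1)\big|\le C/n .
$$
Summing $n/K$ of these differences bounds the bias by $C/K$.

By (4) and Efron–Stein, $\mathrm{Err}_{\rm out}$ and each $\mathcal R(\hat\beta_{/I_k})$ have variance at most $C/n$. Hence
$$
\mathbb E\big(\mathcal R(\hat\beta_{/I_k})-\mathrm{Err}_{\rm out}\big)^2\le C(n^{-1}+K^{-2}).
$$
Lemma 2 completes the proof. ∎
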